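# Sharp Rates for Learning Linear Separators with Large $L_qL_p$ Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate at which the maximum $L_qL_p$ margin classifier learns, for every finite $p\ge1$. Balcan and Berlind (2014) bounded its error by $O((k\log^2n+\log(n/\delta))/n)$, where $k$ depends on the margin and on the $L_{2,p}$ norms of all possible data matrices. We prove the bound $O((k\min\{q,\log(e+n/k)\}+\log(1/\delta))/n)$, and we need only the norms of submatrices of the observed sample. Thus no factor of $\log n$ remains for any fixed $p>1$, which was previously known for $p=2$. A matching lower bound shows that the factor $\min\{q,\log(e+n/k)\}$ is the true price of maximizing the margin. A Perceptron-like algorithm avoids it.

## 1 INTRODUCTION

Margins explain why a linear classifier can generalize from far fewer examples than it has features. The explanation depends on the norms used to measure the margin. For dual exponents $p$ and $q$, the $L_qL_p$ margin of a separator $w$ on a distribution $D$ of labeled examples is

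$$\gamma_{q,p}(D,w)=\inf_{(x,y)\sim D}\frac{y(w\cdot x)}{\|w\|_q\|x\|_p}.$$

The $L_qL_p$ support vector machine (SVM) maximizes this quantity on the training sample. Balcan and Berlind (2014, Theorem 4) analyzed it for all $1\le p<\infty$. Suppose that the target has margin $\gamma$ and that every matrix of $s$ normalized examples from $D$ has $L_{2,p}$ norm at most $Cs^\alpha$. They showed that, with probability $1-\delta$, the error after $n$ examples is

$$O\!\left(\frac{k\log^2n+\log(n/\delta)}{n}\right),\qquad k=\left(\frac{CB_p}{\gamma}\right)^{\frac1{1-\alpha}},\tag{1}$$

where $B_p=\Theta(\sqrt p)$ is the Khintchine constant. Three questions remain. Which of the logarithms are needed? Must the norm condition hold for all possible samples, or only for the one observed? And is maximizing the margin the best way to exploit the condition?

Our main result replaces (1), for the same algorithm, by

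$$O\!\left(\frac{k\min\{q,\log(e+n/k)\}+\log(1/\delta)}{n}\right).\tag{2}$$

As in (1), the hidden constant depends only on $\alpha$. We derive (2) from a bound that makes no assumption on $D$ and is a function of the training sample. That bound can be smaller than (1) by a polynomial factor.

We then construct distributions on which every maximum margin separator has error of order at least $k\min\{q,\log(n/k)\}/n$. The SVM is therefore optimal up to a constant for each fixed $p>1$, deteriorates in proportion to $q$ as $p$ approaches 1, and loses exactly one logarithm at $p=1$. To complete the picture, we give a simple algorithm whose output is a linear separator with the optimal error $O((k+\log(1/\delta))/n)$ throughout $1\le p\le2$.

### Related Work

The Euclidean case $p=2$ is well understood. Bounds that hold for all large margin separators need one logarithmic factor (Grønlund et al., 2020; Larsen and Schalburg, 2025). For the SVM itself, Hanneke and Kontorovich (2021) stated the rate $O((\gamma^{-2}+\log(1/\delta))/n)$. Hanneke and Kontorovich (2026) proved it without relying on the earlier paper's claim about support vectors.

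The latter paper is the closest to ours. We take from it the plan of counting "deletion sets" by revealing a random one bit by bit, and the quantity used to choose the next bit. Its count rests on a KKT identity and a variance decomposition in Hilbert space. We replace both by a martingale argument that is sensitive to the $L_{2,p}$ norm. The rate (2) has no counterpart there for $p\ne2$, and neither does our lower bound.

For general norms, the best rate over all learners is determined by the fat-shattering dimension (Aden-Ali et al., 2023; see also Ashlagi et al., 2026), which Mendelson and Schechtman (2004) estimated for $L_p$ spaces. That rate is attained by aggregating one-inclusion graph predictors. This gives neither a linear separator nor a guarantee for the SVM. At the endpoint $p=\infty$, which we do not treat, Høgsgaard (2026) determined the rate of AdaBoost, and it includes a logarithm.

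Online algorithms give another route to rates without logarithms, through the conversion of Littlestone (1989) or through stable compression (Bousquet et al., 2020). Mirror descent handles worst-case data for $p>1$ (Srebro et al., 2011). Diagonal AdaGrad adapts to the $L_{2,1}$ norm (McMahan and Streeter, 2010; Duchi et al., 2011), and Foster et al. (2017) extend this to other $p$ with extra logarithmic factors. The algorithm in Section 4 is a variation on these ideas. Its potential function is modeled on the pathwise martingale inequalities of Beiglböck and Siorpaes (2015).

## 2 PRELIMINARIES

Throughout, $1\le p<\infty$ and $1/p+1/q=1$. We set

$$a=\min\{p,2\},\qquad b=\max\{q,2\},\qquad\beta=14\sqrt p,$$

so that $1/a+1/b=1$. Logarithms are natural, $\log_+x=\max\{\log x,0\}$, and $c$ denotes a positive universal constant whose value may change.

Let $D$ be any distribution on $(\mathbb R^d\setminus\{0\})\times\{-1,1\}$. We represent an example $(x,y)$ by the unit vector $z=yx/\|x\|_p$, and a sample by the matrix $\mathbf Z$ with columns $z^1,\dots,z^n$. Define

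$$\mathsf{err}^\theta_D(w)=\Pr[w\cdot z\le\theta],\qquad\mathsf{err}_D(w)=\mathsf{err}_D^0(w).$$

For a set $J$ of indices, $\mathbf Z_J$ is the corresponding submatrix, and

$$\|\mathbf Z_J\|_{2,p}=\Big(\sum_{j=1}^d\Big(\sum_{i\in J}(z^i_j)^2\Big)^{p/2}\Big)^{1/p}.$$

We apply this norm to normalized examples, as Balcan and Berlind do in their proof. The *profile* of $\mathbf Z$ is

$$\Lambda_{\mathbf Z}(s)=\max_{|J|\le s}\|\mathbf Z_J\|_{2,p},\qquad s=1,2,\dots$$

It satisfies $\Lambda(1)=1$ and $\Lambda(s)\le s^{1/a}$, by subadditivity for $p\le2$ and Minkowski's inequality for $p\ge2$. The profile of a concatenation of samples is at most the sum of their profiles.

The ratio $\Lambda(s)/s$ is nonincreasing. Indeed, if $|J|=s$, the $s$ matrices obtained by zeroing one column of $\mathbf Z_J$ sum to $(s-1)\mathbf Z_J$, so $(s-1)\|\mathbf Z_J\|_{2,p}\le s\Lambda(s-1)$.

Probability measures are taken to be complete, so events defined by projecting Borel sets are measurable.

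### 2.1 $L_qL_p$ Support Vector Machines

The empirical margin is $\hat\gamma=\max_{\|w\|_q\le1}\min_iw\cdot z^i\le1$, and the sample is separable if $\hat\gamma>0$. In that case the $L_qL_p$ SVM returns a solution of

$$\min_w\ \|w\|_q\qquad\text{s.t.}\quad w\cdot z^i\ge1,\quad1\le i\le n.\tag{3}$$

Every solution has norm $1/\hat\gamma$. There may be several when $p=1$, and our results hold for all of them. We will bound $\mathsf{err}_D^{1/2}(w)$. This also bounds $\mathsf{err}_D(w')$ whenever $\|w'-w\|_q\le1/2$, so the solution need not be computed exactly.

## 3 GENERALIZATION BOUND

This section bounds the error of (3) in three steps. We prove a martingale inequality in terms of the profile. We use it to count the sets of examples that are all scored poorly when withheld together. We then turn the count into an error bound. The result is expressed through the following quantity.

**Definition.** The *margin complexity* of $\mathbf Z$ at scale $\gamma$ is

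$$\kappa(\mathbf Z,\gamma)=\sum_{s\ge1}\log_+\frac{800\sqrt p\,\Lambda_{\mathbf Z}(s)}{\gamma s}.$$

For $\kappa>0$ we also write $\Psi(\kappa)=\kappa\min\{q,\log(e+n/\kappa)\}$.

The function $\Psi$ is increasing, $\Psi(\kappa)\ge\kappa$, and $\Psi(\lambda\kappa)\le\lambda\Psi(\kappa)$ for $\lambda\ge1$.

The first lemma is a scalar inequality that we will use again in Section 4.

**Lemma 1.** *Let $1\le p\le2$. For $u\in\mathbb R$ and $r\ge0$, put*

$$\Phi(u,r)=(u^2+r)^{p/2}-14r^{p/2},\qquad\varphi(u,r)=u(u^2+r)^{p/2-1},$$

*with $\varphi(0,0)=0$. Then every $\xi\in\mathbb R$ satisfies $\Phi(u+\xi,r+\xi^2)\le\Phi(u,r)+p\,\varphi(u,r)\,\xi$.*

*Proof.* Assume $\xi\ne0$. Put $g=\sqrt{u^2+r}$, $r'=r+\xi^2$, and

$$E=(g^2+2u\xi+2\xi^2)^{p/2}-g^p-p\,\varphi(u,r)\,\xi.$$

If $|\xi|\le g$, concavity of $x\mapsto x^{p/2}$ gives $E\le pg^{p-2}\xi^2$, and $g^2\ge r'/2$. If $|\xi|>g$, then $E\le(5^{p/2}+p)|\xi|^p$, and $\xi^2\ge r'/2$. Since $(5^{p/2}+p)2^{1-p/2}\le7$, in both cases

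$$E\le7\xi^2(r')^{p/2-1}\le14\big((r')^{p/2}-r^{p/2}\big),$$

where the last step is concavity again. □

An adapted sequence $\xi^1,\dots,\xi^T$ of random vectors is *conditionally symmetric* if $\xi^t$ and $-\xi^t$ have the same law given the past. For $v=0$, the next lemma is a known square function inequality, up to the constant (see Wang, 1991). We need a version with coefficient exactly one on $\|v\|_p^a$, in the manner of the smoothness inequalities of Pisier (1975).

**Lemma 2.** *Let $\xi^1,\dots,\xi^T\in\mathbb R^d$ be conditionally symmetric, and suppose that the matrix they form always has $L_{2,p}$ norm at most $\sigma$. Then for every $v\in\mathbb R^d$,*

$$\mathbb E\Big\|v+\sum_t\xi^t\Big\|_p^a\le\|v\|_p^a+(\beta\sigma)^a.$$

*Proof.* In a given coordinate, let $u_t$ be the partial sum started from $v$, and let $r_t$ be the sum of squares of the first $t$ steps. The sum of $r_T^{p/2}$ over the coordinates is at most $\sigma^p$. Put $A=(\mathbb E\|v+\sum_t\xi^t\|_p^p)^{1/p}$. By Jensen's inequality, $A\ge\|v\|_p$, and it suffices to bound $A^a$.

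*Case $p\le2$.* By Lemma 1, $\mathbb E\,\Phi(u_T,r_T)\le|u_0|^p$. Summing over coordinates gives $A^p\le\|v\|_p^p+14\sigma^p$.

*Case $2<p\le4$.* Taylor's theorem gives

$$\frac{|u+\xi|^p+|u-\xi|^p}2\le|u|^p+p(p-1)\xi^2\,\frac{|u+\xi|^{p-2}+|u-\xi|^{p-2}}2.$$

By conditional symmetry, $\mathbb E|u_T|^p\le|u_0|^p+p(p-1)\mathbb E[r_T\max_t|u_t|^{p-2}]$. Sum over coordinates, then apply Hölder's inequality and Doob's maximal inequality. This yields

$$A^p\le\|v\|_p^p+p(p-1)\sigma^2(qA)^{p-2}.$$

Since $q^{p-2}\le e$ and $A\ge\|v\|_p$, we get $A^2\le\|v\|_p^2+9p\sigma^2$.

*Case $p>4$.* Put $\nu=p/2$, $K=4\nu+1$, and $F(x)=\max\{x,0\}^\nu$. A step $\pm\xi$ changes $r$ to $r'=r+\xi^2$, and it changes $H=u^2-Kr$ to $H_\pm=H-(K-1)\xi^2\pm2u\xi$. We claim that

$$\tfrac12\big(F(H_+)+F(H_-)\big)\le F(H)+(3K)^\nu\big((r')^\nu-r^\nu\big).\tag{4}$$

If $H>Kr$, then $u^2\le2H$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, the left side of (4) is at most

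$$H^\nu\exp\Big(-\frac{\nu(K-1)\xi^2}H+\frac{2\nu^2u^2\xi^2}{H^2}\Big)\le H^\nu.$$

If $H\le Kr$, then $u^2\le2Kr'$. Since $K\ge8$, also $H+2|u\xi|\le2Kr'$. On $(-\infty,2Kr']$ we have $F''\le\nu^2(2Kr')^{\nu-2}$. Dropping the term $-(K-1)\xi^2$ and applying Taylor's theorem bounds the left side by $F(H)+2\nu^2(2Kr')^{\nu-1}\xi^2$. Now (4) follows from $(r')^{\nu-1}\xi^2\le(r')^\nu-r^\nu$ and $2\nu^2(2K)^{\nu-1}\le(3K)^\nu$.

Summing (4) over time and coordinates shows that the expected sum of the values $F(H_T)$ is at most $\|v\|_p^p+(3K\sigma^2)^\nu$. Since $u_T^2\le\max\{H_T,0\}+Kr_T$, Minkowski's inequality with exponent $\nu$ gives

$$A^2\le\big(\|v\|_p^p+(3K\sigma^2)^\nu\big)^{1/\nu}+K\sigma^2\le\|v\|_p^2+4K\sigma^2\le\|v\|_p^2+9p\sigma^2.\qquad\square$$

**Lemma 3.** *Let $\xi^1,\dots,\xi^T$ be conditionally symmetric. Suppose its nonzero terms are, up to sign, columns of $\mathbf Z$ with distinct indices, and let $Y$ be their number. Then for every $v$ and every integer $s\ge1$,*

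$$\mathbb E\Big\|v+\sum_t\xi^t\Big\|_p^a\le\|v\|_p^a+(\beta\Lambda_{\mathbf Z}(s))^a\,\mathbb E\lceil Y/s\rceil.$$

*Proof.* Cut the nonzero terms into $\lceil Y/s\rceil$ consecutive blocks of $s$ terms, the last possibly shorter. Condition on the past at time $t$ and on the event that a block begins at $t$. Beyond the past, this event requires only that $\xi^t\ne0$. So the terms of this block, padded with zeros, remain conditionally symmetric. Their $L_{2,p}$ norm is at most $\Lambda_{\mathbf Z}(s)$. By Lemma 2, the block increases the $a$-th power of the norm of the partial sum by at most $(\beta\Lambda_{\mathbf Z}(s))^a$ in conditional expectation. Summing over $t$ completes the proof. □

We now come to the central estimate. Fix a sample and $\gamma\in(0,1]$. Adapting a notion of Hanneke and Kontorovich (2026), call a set $I$ of indices a *deletion set* if (3), run on the examples outside $I$, has a solution $w_I$ with

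$$\|w_I\|_q\le1/\gamma\qquad\text{and}\qquad w_I\cdot z^i\le1/2\quad\text{for all }i\in I.$$

**Lemma 4.** *Consider a sample of size $n+m$. Suppose that discarding at most $\ell$ of its examples leaves a sample $\mathbf Z'$ with $\kappa(\mathbf Z',\gamma)\le\kappa$, where $\kappa>0$. Then the original sample has at most $\exp(\ell+2m+16\Psi(\kappa))$ deletion sets of size $m$.*

*Proof.* Group the deletion sets of size $m$ by their intersection with the discarded indices. There are at most $2^\ell$ groups. Fix a group $\mathcal I$ with at least two members, and choose $w_I$ for each $I\in\mathcal I$. Put $\Lambda=\Lambda_{\mathbf Z'}$ and

$$Q(s)=\frac{20\beta\Lambda(s)}{\gamma s}.$$

Then $Q$ is nonincreasing and $Q(1)>1$. Since $280e<800$,

$$\#\{s:Q(s)\ge1\}+\sum_s\log_+Q(s)\le\kappa.\tag{5}$$

It suffices to prove the two bounds

$$\log|\mathcal I|\le m+2\kappa\log(e+n/\kappa),\qquad\log|\mathcal I|\le2m+8b\kappa\quad(p>1),\tag{6}$$

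because $b\le2q$.

*The first bound.* Suppose $\mathcal I$ shatters a set $J$ of size $s\ge1$. Then $J$ contains no discarded index. For every sign vector $\epsilon$ on $J$, some $w_I$ has $\epsilon_i(w_I\cdot z^i-3/4)\ge1/4$ for all $i\in J$. Summing over $i$, averaging over $\epsilon$, and applying Lemma 2 with $v=0$ gives $s/4\le\beta\Lambda(s)/\gamma$. Hence $Q(s)\ge1$, and $s\le\kappa$ by (5). The lemma of Sauer (1972) now gives

$$|\mathcal I|\le\sum_{i\le\kappa}\binom{n+m}i\le\Big(e\Big(1+\frac{n+m}\kappa\Big)\Big)^\kappa\le e^m(e+n/\kappa)^{2\kappa}.$$

*Revealing a random deletion set.* For the second bound, let $p>1$. Draw $I$ uniformly from $\mathcal I$ and put $w=w_I$. We determine $I$ by asking, one index at a time, whether $i\in I$. A *state* is the list of answers so far. At a state, call $i$ *open* if the conditional probability $\pi(i)$ that $i\in I$ is strictly between 0 and 1. For open $i$, let

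$$g(i)=\mathbb E[w\cdot z^i\mid i\notin I]-\mathbb E[w\cdot z^i\mid i\in I]\ge1/2,$$

with both expectations also conditioned on the state. At step $t$ we ask about an open index $i_t$ that maximizes $\pi(i)g(i)$, and we write

$$\pi_t=\pi(i_t),\qquad\Delta_t=\pi_tg(i_t),\qquad V_t=(1-\pi_t)\Delta_t.$$

We stop when no index is open. The indices $i_t$ are distinct, and none is discarded.

The entropy of the answer at step $t$, given the state, is at most $\pi_t+\pi_t\log(1/\pi_t)$. If $\pi_t>1/2$, the second term is at most $\pi_t$. If $\pi_t\le1/2$, then $\pi_t\le2\Delta_t\le4V_t$, so

$$\pi_t\log\frac1{\pi_t}=\pi_t\log g(i_t)+\pi_t\log\frac1{\Delta_t}\le4V_t\Big(1+\log_+\frac1{\Delta_t}\Big).$$

Also, $\mathbb E\sum_t\pi_t$ is the expected number of positive answers, which is at most $m$. The chain rule for entropy gives

$$\log|\mathcal I|\le2m+4\,\mathbb E\sum_tV_t\Big(1+\log_+\frac1{\Delta_t}\Big).\tag{7}$$

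*Bounding the remaining sum.* Fix a nonterminal state, reached just before step $t_0$, and a number $\rho$ with $\min\{1,\Delta_{t_0}\}\le\rho\le1$. In this part of the proof, expectations are conditioned on that state and sums run over $t\ge t_0$. We claim that $G=\mathbb E\sum_tV_t$ satisfies

$$G\le\psi(\rho):=\#\{s:\rho\,Q(s)^b\ge1\}+\min\{1,\rho\,Q(1)^b\}.\tag{8}$$

Let $\bar w=\mathbb Ew$. Let $R\le1/\gamma$ be the largest value of $\|w_I\|_q$ among the sets $I$ consistent with the state. By the choice of $i_{t_0}$, every index with $\pi(i)<1$ has $\bar w\cdot z^i\ge1-\Delta_{t_0}$. The other indices belong to all consistent sets. So if $\rho<1$, the vector $\bar w/(1-\rho)$ is feasible for the program defining each consistent $w_I$. Since $w_I$ has minimum norm,

$$\|\bar w\|_q\ge(1-\rho)R.\tag{9}$$

This holds trivially for $\rho=1$ as well.

Let $\chi_t$ indicate that $i_t\in I$, and draw $\chi_t'\sim\mathrm{Bernoulli}(\pi_t)$ with fresh randomness. Put $\xi^t=(\chi_t'-\chi_t)z^{i_t}$. Given all earlier answers and auxiliary bits, $\chi'_t$ is independent of $I$ and has the same law as $\chi_t$. Hence the sequence $\xi^t$ is conditionally symmetric, and

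$$\mathbb E[w\cdot\xi^t\mid\text{past}]=V_t,\qquad\Pr[\xi^t\ne0\mid\text{past}]=2\pi_t(1-\pi_t)\le4V_t.$$

Thus $\mathbb E[w\cdot\sum_t\xi^t]=G$, and the number $Y$ of nonzero terms has $\mathbb EY\le4G$.

Choose $v$ with $\|v\|_p=1$ and $\bar w\cdot v=\|\bar w\|_q$. For an integer $s\ge1$, put $\Gamma=\beta\Lambda(s)(\mathbb E\lceil Y/s\rceil)^{1/a}$. For any $\lambda>0$, inequality (9), Hölder's inequality, and Lemma 3 give

$$\lambda(1-\rho)R+G\le\mathbb E\Big[w\cdot\Big(\lambda v+\sum_t\xi^t\Big)\Big]\le R(\lambda^a+\Gamma^a)^{1/a}\le R(\lambda+\Gamma^a\lambda^{1-a}).$$

Taking $\lambda=\Gamma\rho^{-1/a}$, we obtain

$$G\le2\Gamma\rho^{1/b}/\gamma.$$

If $G>1$, take $s=\lceil G\rceil\le2G$. Then $\mathbb E\lceil Y/s\rceil\le5$, so $s\le20\beta\Lambda(s)\rho^{1/b}/\gamma$. This says that $\rho\,Q(s)^b\ge1$. As $Q$ is nonincreasing, the first term of $\psi(\rho)$ is at least $s\ge G$.

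If $G\le1$, take $s=1$. Then $G\le8\beta G^{1/a}\rho^{1/b}/\gamma$, so $G\le\rho\,Q(1)^b$. This proves (8).

*Integrating over $\rho$.* Applying (8) at the initial state gives $\mathbb E\sum_tV_t\le\psi(1)$. Applying it at the first step with $\Delta_t\le\rho$, if there is one, gives $\mathbb E\sum_tV_t\mathbf 1[\Delta_t\le\rho]\le\psi(\rho)$. Since $\log_+(1/\Delta)=\int_0^1\mathbf 1[\Delta\le\rho]\,d\rho/\rho$, the expectation in (7) is at most

$$\psi(1)+\int_0^1\psi(\rho)\frac{d\rho}\rho=\#\{s:Q(s)\ge1\}+b\sum_s\log_+Q(s)+2+b\log Q(1)\le2b\kappa.$$

The last step uses (5) and $b\ge2$. This proves the second bound in (6). □

The next lemma converts such a count into an error bound. It is a variant of the ghost sample argument of Hanneke and Kontorovich (2026) in which the count is needed only for most ghost samples.

Let $\mathcal A$ assign a possibly empty set of weight vectors to each sample of size $n$, without regard to the order of the examples. Fix $\theta$. In a sample of size $n+m$, call a set $I$ of $m$ indices *missed* if some $w$ assigned to the other $n$ examples has $w\cdot z^i\le\theta$ for all $i\in I$.

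**Lemma 5.** *Let $m\ge1$, and let $\mathcal C$ be a set of samples of size $n$ with probability at least $3/4$. Suppose that whenever $\mathcal A(\mathbf Z)\ne\emptyset$, appending to $\mathbf Z$ any $m$ examples of a member of $\mathcal C$ gives a sample with at most $\delta e^{3m}/2$ missed sets. Then, with probability at least $1-\delta$, every $w\in\mathcal A(\mathbf Z)$ has $\mathsf{err}^\theta_D(w)\le41m/n$.*

*Proof.* Assume $41m<n$, and let $P$ be the probability that the conclusion fails. Call a sample of size $n+m$ *good* if it has at most $\delta e^{3m}/2$ missed sets. Draw a second sample $\mathbf Z'$ of size $n$. Let $W$ count the sets of $m$ examples of $\mathbf Z'$ that, appended to $\mathbf Z$, form a missed set of a good sample. Goodness does not depend on order, so exchangeability gives

$$\mathbb EW\le\binom nm\binom{n+m}m^{-1}\frac{\delta e^{3m}}2\le\frac{\delta e^{3m}}2.$$

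Now fix $\mathbf Z$ and $w\in\mathcal A(\mathbf Z)$ with $\mathsf{err}^\theta_D(w)>41m/n$. By the Chernoff bound, at least $20.5m$ examples of $\mathbf Z'$ have $w\cdot z\le\theta$, except with probability $e^{-41m/8}<1/4$. With probability at least $1/2$, this holds together with $\mathbf Z'\in\mathcal C$, and then $W\ge20.5^m\ge e^{3m}$. So $\mathbb EW\ge Pe^{3m}/2$, which gives $P\le\delta$. □

To control the ghost sample through the observed one, we use the case of two points in Theorem 3.1.1 of Talagrand (1995).

**Theorem 1** (Talagrand)**.** *Let $\mathcal S$ be a measurable set of samples of size $n$. Let $f(\mathbf Z')$ be the minimum, over $\mathbf Z_1,\mathbf Z_2\in\mathcal S$, of the number of positions at which $\mathbf Z'$ agrees with neither $\mathbf Z_1$ nor $\mathbf Z_2$. Then an i.i.d. sample $\mathbf Z'$ satisfies $\Pr[f(\mathbf Z')\ge\ell]\le2^{-\ell}/\Pr[\mathcal S]^2$.*

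These tools yield our main theorem.

**Theorem 2.** *There is a universal constant $c$ such that the following holds for all $1\le p<\infty$, all $d$ and $n$, every distribution $D$, and every $\delta\in(0,1)$. With probability at least $1-\delta$ over an i.i.d. sample $\mathbf Z$ of size $n$, if $\mathbf Z$ is separable then every solution $w$ of (3) satisfies*

$$\mathsf{err}_D(w)\le\mathsf{err}_D^{1/2}(w)\le\frac cn\left(\hat\kappa\min\Big\{q,\ \log\Big(e+\frac n{\hat\kappa}\Big)\Big\}+\log\frac1\delta\right),$$

*where $\hat\kappa=\kappa(\mathbf Z,\hat\gamma/6)$.*

*Proof.* For integers $j,h\ge1$, let $\mathcal S_{j,h}$ be the set of samples with $2^{-j}<\hat\gamma\le2^{1-j}$ and $h-1<\hat\kappa\le h$. These sets partition the separable samples. The term $s=1$ shows that $\hat\kappa\ge\log(4800/\hat\gamma)$, so $j\le2h\le4\hat\kappa$ on $\mathcal S_{j,h}$.

Fix $\mathcal S=\mathcal S_{j,h}$, and put $\gamma=2^{-j}$ and $\delta'=2^{-j-h}\delta$. It suffices to show that the sample lies in $\mathcal S$ and violates the bound with probability at most $\delta'$. We may assume $\Pr[\mathcal S]>\delta'$.

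Put $\ell=\lceil\log_2(4/\delta'^2)\rceil$. By Theorem 1, the set $\mathcal C=\{f<\ell\}$ has probability at least $3/4$. Let $\mathcal A(\mathbf Z)$ be the set of solutions of (3) if $\mathbf Z\in\mathcal S$, and empty otherwise. With $\theta=1/2$, every missed set is a deletion set at scale $\gamma$.

Append to a member of $\mathcal S$ any $m$ examples of a member of $\mathcal C$. After at most $\ell$ examples are discarded, what remains is a submatrix of the concatenation of three members $\mathbf Z_0,\mathbf Z_1,\mathbf Z_2$ of $\mathcal S$. Its profile is at most $3\max_i\Lambda_{\mathbf Z_i}$. Each $\mathbf Z_i$ has empirical margin at most $2\gamma$, so the margin complexity of the submatrix at scale $\gamma$ is at most

$$\sum_{i=0}^2\kappa(\mathbf Z_i,\gamma/3)\le3h.$$

By Lemma 4, there are at most $\exp(\ell+2m+48\Psi(h))$ missed sets. Therefore Lemma 5 applies with confidence $\delta'$ and

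$$m=\lceil\ell+48\Psi(h)+\log(2/\delta')\rceil.$$

On $\mathcal S$ we have $m\le c(\Psi(\hat\kappa)+\log(1/\delta))$, as required. □

**Corollary 1.** *With probability at least $1-\delta$, the following holds for all $\gamma>0$, $C$, and $0\le\alpha<1$ at once. If $\hat\gamma\ge\gamma$ and $\Lambda_{\mathbf Z}(s)\le Cs^\alpha$ for all $s\le n$, then every solution of (3) has error at most (2).*

*Proof.* The profile is constant for $s\ge n$, so the condition holds for all $s$. With $k_0=(4800\sqrt p\,C/\gamma)^{1/(1-\alpha)}$,

$$\hat\kappa\le(1-\alpha)\sum_{s\ge1}\log_+\frac{k_0}s\le(1-\alpha)\int_0^{k_0}\log\frac{k_0}s\,ds=(1-\alpha)k_0.$$

Finally, $k_0\le c^{1/(1-\alpha)}k$. □

The hypotheses of (1) imply those of Corollary 1, so (2) holds wherever (1) does.

For $p\le2$, the bound of Theorem 2 can also be evaluated efficiently. The function $J\mapsto\|\mathbf Z_J\|_{2,p}^p$ is monotone and submodular, so the greedy algorithm finds $\Lambda(s)$ within a factor of 2 (Nemhauser et al., 1978). This gives a number between $\hat\kappa$ and $\kappa(\mathbf Z,\hat\gamma/12)$.

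### 3.1 Examples

Two examples illustrate the range of Theorem 2.

**Example 1. Arbitrary data.** Every sample has $\Lambda(s)\le s^{1/a}$. For $p\ge2$, the SVM therefore has error $O((p/\hat\gamma^2+\log(1/\delta))/n)$, with a universal constant. For each fixed $1<p<2$, it has error $O((\hat\gamma^{-q}+\log(1/\delta))/n)$. At $p=2$ this is the rate of Hanneke and Kontorovich (2026).

**Example 2. Rare sparse examples.** Let $1<p<2$ and $n\ge d$. Suppose the all-ones vector has margin $\gamma=d^{-1/q}$. Suppose also that the support consists of all $d$ standard basis vectors together with dense vectors satisfying $\|z\|_2\le2d^{1/2-1/p}$.

The hypothesis of (1), applied to the basis vectors, forces $Cd^\alpha\ge d^{1/p}=\gamma d$. Hence $k\ge d$, however rare those vectors are. In contrast, a sample containing $h$ basis vectors has $\Lambda(s)\le2\sqrt s+h^{1/p}$ by Hölder's inequality, so $\hat\kappa=O(\gamma^{-2}+h^{1/p}/\gamma)$. When $h\le\gamma^{-p}$, Theorem 2 replaces $d\log^2n$ by $q\,d^{2/q}$.

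## 4 THE CASE FOR AN ADAPTIVE PERCEPTRON

The factor $\min\{q,\log(e+n/k)\}$ is large when $p$ is near 1, the range that motivated Balcan and Berlind. We show that another algorithm avoids this factor, that the SVM cannot, and that no algorithm can improve the rest of the bound.

For $1\le p\le2$, the *adaptive Perceptron* keeps vectors $u,r\in\mathbb R^d$, initially zero, and uses the weights

$$w_j=\varphi(u_j,r_j)=u_j(u_j^2+r_j)^{p/2-1}.$$

While some unused example has $w\cdot z\le0$, it takes the lexicographically first such $z$ and marks it as used. It then adds $z_j$ to $u_j$ and $z_j^2$ to $r_j$ for all $j$. When no such example remains, it returns $w$. Each example is used at most once, so the algorithm takes $O(n^2d)$ arithmetic operations.

**Proposition 1.** *Let $1\le p\le2$. With probability at least $1-\delta$, if the sample is separable then the adaptive Perceptron has error at most $41(\hat s+\lceil\log(1/\delta)\rceil)/n$, where $\hat s=\max\{s:\hat\gamma s\le14\Lambda_{\mathbf Z}(s)\}$. Under the conditions of Corollary 1, $\hat s\le(14C/\gamma)^{1/(1-\alpha)}$.*

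*Proof.* By Lemma 1, an update cannot increase $\sum_j\Phi(u_j,r_j)$, which starts at zero. After $T$ updates we therefore have $\hat\gamma T\le\|u\|_p\le14\Lambda_{\mathbf Z}(T)$. So the total number of updates is between 1 and $\hat s$.

Fix $T\ge1$ and $\theta=0$. Let $\mathcal A(\mathbf Z)$ consist of the output if there are exactly $T$ updates, and be empty otherwise. Let $I$ be a missed set in a sample of size $n+m$. Run the algorithm on all $n+m$ examples, breaking ties by index, but throw the selected example away instead of updating whenever it lies in $I$. This reproduces the run on the complement of $I$.

The output misclassifies all of $I$, so all of $I$ has been thrown away by the end. Hence the binary record of $T$ updates and $m$ removals determines $I$, and there are at most $2^{T+m}$ missed sets. Lemma 5 applies with confidence $2^{-T}\delta$ and $m=T+\lceil\log(1/\delta)\rceil$. A union bound over $T$ proves the error bound. The bound on $\hat s$ follows from its definition. □

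The lower bounds use the following vectors. Fix $1\le p\le2$, an integer $k\ge8$, and $1/2\le\alpha\le1/p$ with $\alpha<1$. On a finite probability space $\Omega$, define

$$g_i=\epsilon_i(1+k^\alpha\chi_i),\qquad1\le i\le M,$$

where the $\epsilon_i$ are uniform signs, the $\chi_i$ are $\mathrm{Bernoulli}(1/k)$, and all are independent. Identify an example $g$ with the vector $(\Pr[\omega]^{1/p}g(\omega))_\omega$, and a weight $f$ with $(\Pr[\omega]^{1/q}f(\omega))_\omega$. Vector norms then become norms of random variables, and $f\cdot g=\mathbb E[fg]$. We need two facts.

**(F1)** *Any $s$ of the $g_i$, with repetition allowed, have $L_{2,p}$ norm at most $2s^\alpha$. Moreover, $1\le\|g_i\|_p\le2$, and $\|\sum_{i\in B}g_i\|_p\le2|B|^\alpha$ for every set $B$.*

To see this, let $Y$ be the sum of the $s$ corresponding $\chi_i$. The $L_{2,p}$ norm is at most $\sqrt s+k^\alpha(\mathbb EY^{p/2})^{1/p}$. Since $Y$ is an integer and $p/2\le\alpha p\le1$, we have $\mathbb EY^{p/2}\le\mathbb EY^{\alpha p}\le(s/k)^{\alpha p}$. For the last claim, averaging over the signs first gives $\mathbb E|\sum_Bg_i|^p\le\mathbb E(\sum_Bg_i^2)^{p/2}$.

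**(F2)** *If $|B|\ge k$, there is a weight $f_B$ with $\|f_B\|_q\le2k^{-\alpha}$ such that $f_B\cdot g_i=1/|B|$ for $i\in B$ and $f_B\cdot g_i=0$ otherwise.*

Take $f_B=\operatorname{sign}(S)/\mathbb E|S|$, where $S=\sum_Bg_i$. The inner products follow from symmetry and independence. Averaging over the signs gives $\mathbb E|S|\ge\mathbb E\max_B|g_i|\ge(1-1/e)k^\alpha$, which bounds the norm.

**Proposition 2.** *Let $p,\alpha,k$ be as above and let $n\ge200k$. There is a distribution with margin at least $k^{\alpha-1}/1800$, all of whose samples satisfy $\Lambda(s)\le4s^\alpha$, such that with probability at least $1/2$ every solution $w$ of (3) has*

$$\mathsf{err}_D(w)\ge\frac{c\,k\min\{q,\log(n/k)\}}n.$$

*Proof.* Set

$$L=\min\Big\{q,\ \frac12\log\frac n{200k}\Big\},\qquad M=k\lceil32e^L\rceil,\qquad\tau=\frac{16k}M,\qquad\eta=\frac{k^{\alpha-1}}{600}.$$

Then $\frac{16}{33}e^{-L}\le\tau\le\frac12$. Let $\bar g$ be the average of $g_1,\dots,g_M$, and put $\lambda=\|g_1\|_p/\|\bar g\|_p\ge1$. With one additional coordinate, define the positively labeled points

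$$x^i=(\eta,g_i)\quad(1\le i\le M),\qquad x^0=(\eta,-\lambda\bar g).$$

They have a common $L_p$ norm in $[1,3]$, so the weight $(1,0)$ has margin at least $\eta/3$. In a matrix of $s$ normalized points, the copies of $x^0$ contribute at most $\sqrt s$ to the $L_{2,p}$ norm, and so does the first coordinate of the other points. By (F1), $\Lambda(s)\le4s^\alpha$.

Give each of $x^1,\dots,x^M$ the probability $\mu$ defined by $M(1-\mu)^n=2k$, and give the rest to $x^0$. Since $L+2\le\log(M/2k)\le L+3$,

$$\frac{L+2}{2n}\le\mu\le\frac{L+3}n,\qquad M\mu\le\frac{99ke^{2L}}n\le\frac12.$$

Let $U\subseteq\{1,\dots,M\}$ index the points absent from the sample, and let $V$ be its complement. The events $i\in U$ are negatively correlated, so $|U|$ has mean $2k$ and variance at most $2k$. By Chebyshev's inequality, with probability at least $1-2/k-2^{-n}\ge1/2$ we have $k\le|U|\le3k$ and the sample contains $x^0$. Assume that this happens. Then $|V|\ge M/2$.

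After rescaling, (3) minimizes $\|w\|_q$ subject to $w\cdot x^i\ge1$ for $i\in V\cup\{0\}$. Write $w=(h/\eta,f)$, so that $w\cdot x^i=h+f\cdot g_i$ for $i\ge1$. Consider

$$h=1-\tau,\qquad f=\tau|V|f_V-2\tau Mf_U.$$

By (F2), $f\cdot g_i=\tau$ on $V$ and $f\cdot\bar g\le-\tau$, so this choice is feasible. Also $\eta\|f\|_q\le6\eta\tau Mk^{-\alpha}<1/6$. For finite $q\ge2$,

$$(1-\tau/2)^q-(1-\tau)^q\ge q\tau2^{-q}\ge\tfrac{32}{33}(2e)^{-q}\ge6^{-q}.$$

Hence this feasible point has $\eta\|w\|_q\le1-\tau/2$. The same is clearly true for $q=\infty$.

Now let $(h/\eta,f)$ be any solution. It must have $h\le1-\tau/2$ and $\|f\|_q\le1/\eta$. The constraints then force $f\cdot g_i\ge\tau/2$ on $V$ and $f\cdot\bar g<0$. Consequently,

$$-\sum_{i\in U}f\cdot g_i\ge\frac{\tau|V|}2\ge4k.$$

Every point indexed by $B=\{i\in U:f\cdot g_i\le-1\}$ is misclassified. The indices in $U\setminus B$ contribute at most $3k$ to the last sum, so (F1) gives

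$$k\le-\sum_{i\in B}f\cdot g_i\le\frac{2|B|^\alpha}\eta=1200\,k^{1-\alpha}|B|^\alpha.$$

As $\alpha\ge1/2$, this yields $|B|\ge k/1200^2$. The error is at least $|B|\mu\ge ck(L+2)/n$, and $L+2\ge\frac13\min\{q,\log(n/k)\}$. □

The last proposition is a routine shattering argument. We use the following result of Blumer et al. (1989) and Ehrenfeucht et al. (1989). Suppose $k\ge2$ points can be labeled in all ways, $n\ge k+\log(1/\delta)$, and $\delta\le1/100$. Then, for some labeling and distribution on these points, any given algorithm has error at least $c(k+\log(1/\delta))/n$ with probability greater than $\delta$.

**Proposition 3.** *This lower bound holds for each of the following classes of distributions:*

1. *for $p,\alpha,k$ as in Proposition 2, those with margin at least $k^{\alpha-1}/4$ whose samples satisfy $\Lambda(s)\le2s^\alpha$;*
2. *for $2\le p\le k$, those with margin at least $c\sqrt{p/k}$.*

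*Proof.* For the first class, use $g_1,\dots,g_k$. For any labels $y_i$, the variables $y_ig_i$ have the same joint law as the $g_i$. So (F1) gives the profile, and (F2) gives margin at least $k^{\alpha-1}/4$.

For the second class, use $\epsilon_1,\dots,\epsilon_k$. With $S=\sum_iy_i\epsilon_i$, the weight $\operatorname{sign}(S)|S|^{p-1}$ has margin $\|S\|_p/k$ by symmetry. For $k\ge p$ we have $\|S\|_p\ge c\sqrt{pk}$ (Hitczenko, 1993). □

We can now summarize. Let $\delta\le1/100$ and $n\ge200k+\log(1/\delta)$. For $p,\alpha,k$ as in Proposition 2, consider all distributions with margin at least $\gamma=k^{\alpha-1}/1800$ whose samples satisfy $\Lambda(s)\le4s^\alpha$. This $k$ agrees with the one in (1) up to a factor depending only on $\alpha$. Up to such factors, the worst-case error at confidence $1-\delta$ is

$$\frac{k\min\{q,\log(n/k)\}+\log(1/\delta)}n$$

for the SVM, and

$$\frac{k+\log(1/\delta)}n$$

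for both the adaptive Perceptron and the best possible algorithm. For $2\le p\le k$ and margin $c\sqrt{p/k}$, Example 1 and Proposition 3 show that the SVM is itself optimal up to a universal constant.

## 5 DISCUSSION

Bounds without logarithms are often proved by limiting the number of support vectors or leave-one-out mistakes. For $1<p<2$, those numbers can be polynomially larger than $\hat\kappa$. In the construction of Proposition 2, take instead $g_i=\epsilon_i$, a small $\eta$, $M=\lfloor(24\eta)^{-q}\rfloor$, and $\tau=4/M$. With $U=\{i\}$, the same feasible point has $\|f\|_q\le12$, and $(12\eta)^q\le q\tau2^{-q}$. The same argument then shows that $x^i$ is misclassified when it alone is withheld. The sample $x^0,\dots,x^M$ thus has at least $M$ leave-one-out mistakes, which is of order $\eta^{-q}$ for fixed $q$, although $\hat\kappa=O(\eta^{-2})$. Lemma 4 succeeds because it is applied with many examples withheld at once.

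We have not optimized constants, and Proposition 2 establishes sharpness for constant $C$ rather than for every profile. Our upper bounds also apply only when the sample is separable. It remains open whether the soft margin $L_qL_p$ SVM shows the same transition between $q$ and $\log(n/k)$.
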